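# Uniform Error Estimates for Discretized Optimal Control Problems with Higher-Order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the direct discretization of nonlinear optimal control problems whose state constraints have a common order $q\ge2$. The control is piecewise constant, the dynamics is integrated by a one-step scheme, and the constraints are imposed at the nodes. We assume smooth data, no control constraints, a strictly feasible initial state, a continuous optimal control, and Legendre, independence, and second-order conditions. Nothing is assumed about the structure of the contact set.

If the scheme has order at least two, or if the mesh is uniform, the control error is $O(h)$ in $L^2$. Our main result is that the same rate holds in the maximum norm, provided that simultaneously active constraints, if there are any, are weakly coupled. Under the same assumptions, Euler's scheme on a nonuniform mesh has uniform error $O(h^{1/2})$, and this rate is attained for the double integrator. The proof rests on showing that the minimum-norm control of a $q$-fold integrator with a smooth obstacle is Lipschitz continuous, in the maximum norm, with respect to the set of times at which the constraint is imposed.

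**Key Words.** State constraints of higher order, discrete approximations, error estimates, double integrators, spline projections.

## 1. Introduction

We consider the optimal control problem

$$\min\ \varphi(x(1)),\tag{1a}$$
$$\text{s.t.}\quad \dot x=f(x,u),\qquad x(0)=x^0,\qquad \psi(x(1))=0,\tag{1b}$$
$$g_i(x(t))\ge0,\quad t\in[0,1],\quad i=1,\dots,r,\qquad u\in L^\infty,\tag{1c}$$

where $x$ and $u$ are vectors and the terminal constraint may be absent. An integral cost and explicit dependence on time are included by adding state variables. The constraints have order $q\ge2$; that is, the control first appears in the $q$th time derivative of $g_i$. A position bound has order two when the acceleration is controlled and order three when the jerk is controlled. In the latter case, the optimal trajectory may touch the constraint infinitely often (Ref. 2).

Let $0=t_0<\dots<t_N=1$, $h_k=t_{k+1}-t_k$, and $h=\max h_k$. A standard way to solve (1) is to replace it by the nonlinear program

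$$\min\ \varphi(x_N),\tag{2a}$$
$$\text{s.t.}\quad x_{k+1}=x_k+h_k\Phi(x_k,u_k,h_k),\qquad x_0=x^0,\qquad\psi(x_N)=0,\tag{2b}$$
$$g_i(x_k)\ge0\quad\text{for all } i,k.\tag{2c}$$

Here $\Phi$ is $C^\infty$ and $\Phi(x,u,0)=f(x,u)$. This covers Euler's scheme, Runge–Kutta schemes with the control held constant over a step, and exact integration. The scheme has *order at least two* if

$$F(x,u):=\Phi_h(x,u,0)-\tfrac12f_x(x,u)f(x,u)$$

vanishes identically.

In this paper, we determine the rate at which the controls of (2) converge in the maximum norm. Under the assumptions of Section 2, the rate is $h$ for schemes of order at least two on arbitrary meshes and for all schemes on uniform meshes. In the remaining case, it is at least $h^{1/2}$. These exponents do not depend on $q$, and infinitely many contacts are allowed. Apart from conditions of the usual type, we need a bound on the coupling between simultaneously active constraints. This bound is automatic for one constraint and for a bilateral constraint, and it is not needed for the $L^2$ estimate.

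Section 3 contains the key result, which concerns the $q$-fold integrator. Section 4 turns it into an error bound for approximate extremals of (1), and Section 5 proves the main theorem. In Section 6, we obtain uniform rates for the method of Ref. 1. Section 7 gives examples in which the rates are attained.

Dontchev and Kolmanovsky (Ref. 1) pointed to the difficulty of analyzing discretizations with state constraints. For the double integrator, they approximated the constraints instead and proved $L^2$ convergence without a rate. For $q=1$, Dontchev and Hager (Ref. 3) showed that Euler's scheme has error $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$. Bonnans and Festa (Ref. 4) improved the latter to $O(h)$ by a homotopy argument. In that setting, the multiplier has a bounded density in the interior of the time interval (Ref. 5). For $q\ge2$ it may have atoms, which the discretization forces to move.

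The results for $q\ge2$ known to us concern the continuous problem, with $q=2$ (Ref. 6) or with finitely many junctions (Ref. 7), or energy-norm errors for convex obstacle problems (Ref. 8). We know of no earlier $O(h)$ estimate in the maximum norm for problem (1) with an arbitrary contact set, for any $q\ge2$.

Several of our tools are borrowed. The $L^2$ argument uses the observation, familiar in semi-infinite programming (Ref. 9), that a sampled constraint is violated by only $O(h^2)$. The uniform argument uses Shadrin's theorem on spline projections (Ref. 10) in the pointwise form of Ref. 11. Lebair and Shen (Ref. 12) applied Shadrin's theorem to inequality-constrained spline estimators. As in Ref. 4, we follow a homotopy; ours moves the times at which the constraint is imposed.

## 2. Assumptions and Main Result

We write $\|\cdot\|_p$ and $\|\cdot\|_{j,\infty}$ for the norms of $L^p$ and $W^{j,\infty}$ on $[0,1]$, $\langle\cdot,\cdot\rangle$ for the $L^2$ product, and $|\nu|$ for the total variation of a measure. Constants $C$ never depend on the mesh. Let

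$$k_\tau(s)=\frac{(\tau-s)_+^{q-1}}{(q-1)!},\qquad (Iw)(\tau)=\langle k_\tau,w\rangle,\qquad K\nu=\int k_\tau\,d\nu(\tau).$$

Thus $I$ is $q$-fold integration from $0$, and

$$\int Iw\,d\nu=\langle w,K\nu\rangle,\qquad \|K\nu\|_{q-1,\infty}\le C|\nu|.\tag{3}$$

Let $(x^*,u^*)$ be feasible for (1). Set $y_i^*=g_i(x^*)$, $T_i=\{t:y_i^*(t)=0\}$, and $\mathcal A(t)=\{i:t\in T_i\}$.

**(A1)** The data are $C^\infty$ and $g_i(x^0)>0$ for all $i$. For some $q\ge2$, the total time derivatives of the $g_i$ of orders less than $q$ do not depend on $u$.

Denote the $q$th derivative by $\Gamma_i(x,u)$. For $u$ near $u^*$ in $L^\infty$, with trajectory $x^u$, put

$$J(u)=\varphi(x^u(1)),\quad \Psi(u)=\psi(x^u(1)),\quad y(u)=g(x^u),\quad Y(u)=\Gamma(x^u,u).$$

Then $y(u)-y^*=I(Y(u)-Y(u^*))$. As in Refs. 5–7, we represent a measure multiplier $\mu$ by its primitive $\eta=K\mu$. By (3), the function

$$\mathcal L(u,\eta,\lambda)=J(u)+\lambda^T\Psi(u)-\langle\eta,Y(u)\rangle$$

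differs from $J+\lambda^T\Psi-\sum\int y_i\,d\mu_i$ by a term independent of $u$. With $H=p^Tf-\eta^T\Gamma$, its $L^2$ gradient in $u$ is

$$\nabla\mathcal L=H_u(x^u,u,p,\eta),\quad\text{where}\quad -\dot p=H_x,\quad p(1)=\nabla(\varphi+\lambda^T\psi)(x^u(1)).\tag{4}$$

**(A2)** The control $u^*$ is continuous. There are $\lambda^*$ and finite measures $\mu_i^*\ge0$ on $T_i$ such that $\nabla\mathcal L(u^*,\eta^*,\lambda^*)=0$, where $\eta^*=K\mu^*$. Along this extremal, $R(t)=H_{uu}$ is positive definite for every $t$.

For $v\in L^2$, let $\xi$ solve the linearized equation $\dot\xi=f_x\xi+f_uv$, $\xi(0)=0$, and let $z_i(v)=\nabla g_i(x^*)^T\xi$. Let $\beta(t)$ be the matrix with columns $\beta_i=\nabla_u\Gamma_i(x^*,u^*)$. The second derivative of $\mathcal L$ in $u$ at the extremal is

$$Q(v)=\int_0^1\big(v^TRv+2\xi^TH_{xu}v+\xi^TH_{xx}\xi\big)dt+\xi(1)^T\nabla^2(\varphi+\lambda^{*T}\psi)\,\xi(1).$$

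**(A3)** For each $t$, the vectors $\beta_i(t)$, $i\in\mathcal A(t)$, are linearly independent. If there is a terminal constraint, then $\Psi'(u^*)$ is onto when restricted to those $v$ for which each $z_i(v)$ vanishes near $T_i$.

**(A4)** $Q(v)>0$ for every nonzero $v\in L^2$ such that $\Psi'(u^*)v=0$ and, for all $i$, $z_i(v)\ge0$ on $T_i$ and $z_i(v)=0$ on $\operatorname{supp}\mu_i^*$.

The last assumption involves $\Omega=\beta^TR^{-1}\beta$ and the constant $c_q$ of Lemma 3.1, which depends only on $q$.

**(A5)** For every $t$ and every $i\in\mathcal A(t)$,

$$c_q\sum_{j\in\mathcal A(t),\ j\ne i}|\Omega_{ij}(t)|<\Omega_{ii}(t).$$

Condition (A5) follows from (A3) if at most one constraint is active at a time. It also follows if the active $\beta_i$ are orthogonal in the metric $R^{-1}$.

We identify $(u_k)$ with a step function $u_h$. A *KKT point* of (2) is a feasible $u_h$ at which $\varphi(x_N)+\lambda_h^T\psi(x_N)-\sum\mu_{ik}g_i(x_k)$ is stationary in $(u_k)$, for some $\lambda_h$ and some $\mu_{ik}\ge0$ with $\mu_{ik}g_i(x_k)=0$. We put $\eta_{h,i}=\sum_k\mu_{ik}k_{t_k}$.

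**Theorem 2.1.** Assume (A1)–(A4) and fix the scheme. There exist $\delta,h_0,C>0$ such that, for every mesh with $h\le h_0$, problem (2) has a local minimizer which is a KKT point and satisfies $\|u_h-u^*\|_\infty\le\delta$. Every KKT point in this ball has the following properties.

(i) If the scheme has order at least two or the mesh is uniform, then

$$\|u_h-u^*\|_2+\|\eta_h-\eta^*\|_2+|\lambda_h-\lambda^*|+\max_k|x_k-x^*(t_k)|\le Ch.$$

(ii) If, in case (i), (A5) also holds, then

$$\|u_h-u^*\|_\infty+\|\eta_h-\eta^*\|_\infty\le Ch.$$

(iii) If (A5) holds, then, with no restriction on the scheme or the mesh,

$$\|u_h-u^*\|_\infty+\|\eta_h-\eta^*\|_\infty\le Ch^{1/2}.$$

The proof is given in Section 5. The only regularity of the solution that it needs is the following standard fact; compare Theorem 7.2 of Ref. 1.

**Lemma 2.1.** We have $u^*\in W^{q-1,\infty}$, $x^*\in W^{q,\infty}$, and $y^*\in W^{q+1,\infty}$.

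**Proof.** By (A2) and the implicit function theorem, $u^*$ is locally in time a smooth function of $(x^*,p^*,\eta^*)$. By (3), $\eta^*\in W^{q-1,\infty}$. The state and adjoint equations give the first two claims by induction. Since $q\ge2$, the function $(y^*)^{(q)}=\Gamma(x^*,u^*)$ is Lipschitz. ∎

## 3. Moving the Constraint Times of an Integrator

Let $q\ge2$ and $b\in W^{q+1,\infty}$, with $b(0)>0$. For a nonempty closed set $E\subset[0,1]$, let $w_E$ be the solution of

$$\min\|w\|_2,\qquad\text{s.t.}\quad b(t)+(Iw)(t)\ge0\quad\text{for all }t\in E.\tag{5}$$

There are a constant control $\bar w$ and $c_0\in(0,1]$ such that $b+I\bar w\ge2c_0$ on $[0,1]$. Hence $w_E$ exists and is unique. Let $d_H$ denote the Hausdorff distance.

**Theorem 3.1.** There is a constant $C$, depending only on $q$ and $b$, such that for all nonempty closed $E,E'\subset[0,1]$,

$$\|w_E-w_{E'}\|_\infty\le C\,d_H(E,E').$$

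We first bound the multipliers. Let $E$ be finite, and let $\rho:E\to\mathbb R$ satisfy $\|\rho\|:=\max|\rho|\le c_0$. Denote by $w_{E,\rho}$ the solution of (5) with $b+\rho$ in place of $b$. Then $w_{E,\rho}=K\mu$, where $\mu\ge0$ is carried by the active points. By (3),

$$c_0|\mu|\le\int(b+\rho+I\bar w)\,d\mu=\langle\bar w-w_{E,\rho},w_{E,\rho}\rangle\le\|\bar w\|_2^2/4.\tag{6}$$

In particular, for finite $E$, the controls $w_E$ are uniformly Lipschitz and the outputs $y_E=b+Iw_E$ are bounded in $W^{q+1,\infty}$. Since $y_E(0)=b(0)$, the active points are uniformly bounded away from $0$.

For $a\in L^1$, let $Ma(t)$ be the supremum of the averages of $|a|$ over the intervals that contain $t$.

**Lemma 3.1.** Let $z=Iw$ with $w\in L^\infty$. Let $\nu$ be a signed measure with finite support in $(0,1]$ such that $z(\tau)\nu(\{\tau\})\le0$ for all $\tau$. Then

$$|K\nu(t)|\le c_q\,M(w-K\nu)(t),\qquad t\in[0,1].$$

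**Proof.** By Ref. 11, Proposition 2.3, the orthogonal projector $P$ onto the splines of degree $q-1$ on an interval satisfies $|Pa|\le c_qMa$ pointwise, with $c_q$ independent of the knots.

For a finite set $A\subset(0,1]$, let $P_A$ be the orthogonal projector in $L^2[0,1]$ onto the span of the $k_\tau$, $\tau\in A$. We claim that it satisfies the same bound. Extend $a\in L^\infty$ by zero to $[0,n]$, and project it onto the splines on $[0,n]$ with simple knots $A$. The result is $s_n+\pi_n$, where $s_n$ is in the above span and $\pi_n$ is a polynomial of degree less than $q$. Since $\|\pi_n\|_{L^2[1,n]}\le\|a\|_2$, we have $\pi_n\to0$ uniformly on $[0,1]$. Thus $s_n=P_A(a-\pi_n)\to P_Aa$, and $|P_Aa|\le c_qMa$.

Now let $\nu$ have nonzero masses $\nu_j$ at the points $\tau_j$. Set $a=w-K\nu$ and $d_j=-z(\tau_j)/\nu_j\ge0$. Let $D=\operatorname{diag}(d_j)$, and let $G$ be the Gram matrix of the linearly independent functions $k_{\tau_j}$. Then

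$$\big((G+D)\nu\big)_j=-\langle k_{\tau_j},a\rangle.$$

We use the convex hull property of weighted least squares (compare Ref. 13). Expanding the determinants in Cramer's rule in the $d_j$ gives

$$K\nu=-\sum_{A\subset\operatorname{supp}\nu}\alpha_AP_Aa,\qquad \alpha_A=\frac{\det G_A\,\prod_{\tau_j\notin A}d_j}{\det(G+D)},$$

where $G_A$ is the principal submatrix indexed by $A$ and $\det G_\emptyset=1$. The $\alpha_A$ are nonnegative and sum to one. ∎

**Proof of Theorem 3.1.** It suffices to treat finite sets. Indeed, let finite sets $E_n$ increase to a dense subset of $E$. The feasible sets of (5) decrease to the feasible set for $E$, so $w_{E_n}\to w_E$ in $L^2$. The convergence is uniform, because the $w_{E_n}$ are uniformly Lipschitz.

For finite $E,E'$, with multipliers $\mu,\mu'$, complementarity and (6) give

$$\|w_E-w_{E'}\|_2^2=-\int y_{E'}\,d\mu-\int y_E\,d\mu'\le C\,d_H(E,E').\tag{7}$$

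Put $h=d_H(E,E')$. For each pair $(\tau,\tau')\in E\times E'$ with $|\tau-\tau'|\le h$, form the moving point $(1-s)\tau+s\tau'$, $0\le s\le1$. Call these points $\tau_j(s)$; then $|\dot\tau_j|\le h$. They form a set $E(s)$ with $E(0)=E$ and $E(1)=E'$. Let $w_s$ and $y_s$ be the corresponding control and output. By (7), $s\mapsto w_s$ is continuous in $L^2$.

A point that stays at $0$ is never active and can be ignored. Except for finitely many $s$, the remaining points are positive and distinct. Since $\tau\mapsto k_\tau$ is $C^1$ with values in $L^2$, their Gram matrix is then positive definite and $C^1$ in $s$. The weights in $w_s=\sum m_j(s)k_{\tau_j(s)}$ solve a linear complementarity problem with this matrix, so they are locally Lipschitz away from the exceptional values. It is therefore enough to prove that $\|\dot w_s\|_\infty\le Ch$ at each nonexceptional $s$ where the weights are differentiable.

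Fix such an $s$, and let $A=\{j:m_j>0\}$. For $j\notin A$, the function $m_j$ has a minimum at $s$, so $\dot m_j=0$. Hence

$$\dot w_s=K\nu+a,\qquad K\nu=\sum_{j\in A}\dot m_jk_{\tau_j},\qquad a=\sum_{j\in A}m_j\dot\tau_j\,\partial_\tau k_{\tau_j},$$

and $\|a\|_\infty\le Ch$ by (6). Differentiating $y_s(\tau_j(s))=0$ gives

$$(I\dot w_s)(\tau_j)=-\dot\tau_j\,y_s'(\tau_j)=:\zeta_j,\qquad j\in A.$$

The active points may cluster, and their velocities are unrelated. Nevertheless, the data $\zeta_j$ have small divided differences. Take $n+1$ of the points indexed by $A$, with $0\le n\le q$, and label them $\tau_0,\dots,\tau_n$. Since $y_s$ vanishes at all of them,

$$y_s(t)=y_s[\tau_0,\dots,\tau_n,t]\prod_{l}(t-\tau_l).$$

Consequently,

$$\zeta[\tau_0,\dots,\tau_n]=-\sum_j\frac{\dot\tau_j\,y_s'(\tau_j)}{\prod_{l\ne j}(\tau_j-\tau_l)}=-\sum_j\dot\tau_j\;y_s[\tau_0,\dots,\tau_n,\tau_j].\tag{8}$$

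The modulus of the right side is at most $h\|y_s^{(n+1)}\|_\infty/n!\le Ch$.

Favard's theorem (see Ref. 14) states that data at $q+1$ or more points have an interpolant whose $q$th derivative is bounded by a constant, depending only on $q$, times the largest modulus of their $q$th divided differences. By Rolle's theorem, the lower divided differences control its lower derivatives on $[0,1]$. For fewer points, we use the Newton interpolation polynomial. In either case, (8) provides an interpolant $\zeta$ with $\|\zeta\|_{q,\infty}\le Ch$. After multiplication by a fixed cutoff function, we may suppose that $\zeta$ vanishes near $0$.

The function $I\dot w_s-\zeta$ vanishes on the support of $\nu$. Lemma 3.1 gives

$$\|K\nu\|_\infty\le c_q\|a-\zeta^{(q)}\|_\infty\le Ch.$$

Thus $\|\dot w_s\|_\infty\le Ch$, and integration in $s$ proves the theorem. ∎

**Corollary 3.1.** If $E$ is finite and $\|\rho\|\le c_0$, then

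$$\|w_{E,\rho}-w_{[0,1]}\|_\infty\le C\big(d_H(E,[0,1])+\|\rho\|^{(q-1)/(2q-1)}\big).$$

**Proof.** Let $w=w_{E,\rho}-w_E$. Complementarity, (3), and (6) give $\|w\|_2^2\le C\|\rho\|$ and $\|w^{(q-1)}\|_\infty\le C$. Comparing $w$ with its Taylor polynomial of degree $q-2$ on intervals of length $\ell\le1$, we obtain

$$\|w\|_\infty\le C\big(\ell^{-1/2}\|w\|_2+\ell^{q-1}\|w^{(q-1)}\|_\infty\big).\tag{9}$$

If $\rho\neq0$, take $\ell=\|\rho\|^{1/(2q-1)}$. Then apply Theorem 3.1. ∎

## 4. Approximate Extremals

Let $E_i\subset[0,1]$ be finite sets that contain $0$ and $1$ and have gaps at most $h$. Let $\sigma_i\in W^{q,\infty}$ and $\rho_i:E_i\to\mathbb R$. Consider $u\in L^\infty$, a vector $\lambda$, and measures $\mu_i\ge0$ on $E_i$, with $\eta=K\mu$, such that

$$y_i(u)+\sigma_i+\rho_i\ge0\ \text{ on }E_i,\quad\text{with equality on }\operatorname{supp}\mu_i,\tag{10a}$$
$$\|\sigma\|_{q,\infty}\le\epsilon,\qquad|\Psi(u)|\le\epsilon,\qquad\|\nabla\mathcal L(u,\eta,\lambda)\|_\infty\le\epsilon(1+|\mu|+|\lambda|).\tag{10b}$$

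We write $v=u-u^*$, $\Delta\eta=\eta-\eta^*$, and $\Delta\lambda=\lambda-\lambda^*$.

**Theorem 4.1.** Assume (A1)–(A4). There exist $\delta,C>0$ such that, if (10) holds and $h,\epsilon,\|\rho\|,\|v\|_\infty\le\delta$, then

$$\|v\|_2+\|\Delta\eta\|_2+|\Delta\lambda|\le C\big(h+\epsilon+\|\rho\|^{1/2}\big).\tag{11}$$

If (A5) also holds, then

$$\|v\|_\infty+\|\Delta\eta\|_\infty\le C\big(h+\epsilon+\|\rho\|^{(q-1)/(2q-1)}\big).\tag{12}$$

Below, $\delta$ is decreased finitely many times, and the constants do not depend on it. For $\|v\|_\infty\le\delta$, Taylor's formula and Gronwall's inequality give the following standard estimates. The derivatives $Y'(u)$ and $\Psi'(u)$ are bounded operators on $L^2$ and differ from their values at $u^*$ by $O(\delta)$ in norm. Hence the linearizations of $Y$ and $\Psi$ between $u^*$ and $u$, taken at either point, have error $O(\delta\|v\|_2)$. Moreover,

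$$\|\nabla\mathcal L(u,\eta^*,\lambda^*)\|_2\le C\|v\|_2,\qquad\langle\nabla\mathcal L(u,\eta^*,\lambda^*),v\rangle=Q(v)+O(\delta\|v\|_2^2).\tag{13}$$

We need three lemmas of a familiar type; compare Refs. 6–7.

**Lemma 4.1.** There are neighborhoods $U_i$ of $T_i$ in $[0,1]$, bounded away from $0$, with the following property. For every $w\in L^2$ and every vector $\zeta$, there exists $v\in L^2$ such that

$$z_i(v)=Iw_i\ \text{ on }U_i\ \text{ for all }i,\qquad\Psi'(u^*)v=\zeta,\qquad\|v\|_2\le C(\|w\|_2+|\zeta|).$$

**Proof.** Let $U_i$ and $U_i'$ be the open $\gamma$- and $2\gamma$-neighborhoods of $T_i$. They have finitely many components. For small $\gamma$, they stay away from $0$, and the vectors $\beta_i(t)$ with $t\in U_i'$ are uniformly independent.

We construct $v$ from left to right. At the left end $\tau$ of a component of $U_i'$, let $\pi$ be the Taylor polynomial of degree $q-1$ of $z_i-Iw_i$. On this component, we require $z_i=Iw_i+\chi\pi$, where $\chi$ is smooth, equals $1$ near $\tau$, and vanishes beyond $\tau+\gamma$. This amounts to prescribing $z_i^{(q)}=\beta_i^Tv+\Gamma_{i,x}\xi$.

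Take for $v(t)$ the least-norm solution of the equations in force at time $t$. We obtain a linear differential equation for $\xi$ with bounded coefficients, and hence the norm bound. Finally, we correct $\Psi'(u^*)v$ by means of finitely many controls from (A3). Their $z_i$ vanish on $U_i$ if $\gamma$ is small. ∎

**Lemma 4.2.** Let $\|v\|_\infty,\epsilon\le\delta$, let $\mu_i\ge0$ be supported in $U_i$, and let $\lambda_0\ge0$. Suppose that $\Lambda:=\lambda_0+|\mu|+|\lambda|>0$ and

$$\|\lambda_0\nabla J(u)+\Psi'(u)^*\lambda-Y'(u)^*\eta\|_2\le\epsilon\Lambda.$$

Then $\Lambda\le C\lambda_0$. If $\lambda_0=1$, then $\|\Delta\eta\|_2+|\Delta\lambda|\le C(\|v\|_2+\epsilon)$.

**Proof.** For signed measures $\nu_i$ supported in $U_i$ and any vector $\zeta$, we have

$$\|K\nu\|_2+|\zeta|\le C\|\Psi'(u)^*\zeta-Y'(u)^*K\nu\|_2.\tag{14}$$

For $u=u^*$, this follows by testing with the control that Lemma 4.1 gives for $(-K\nu,\zeta)$. It persists for small $\delta$.

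Since $\int\eta_i\,dt=\int(\tau^q/q!)\,d\mu_i$ and $U_i$ stays away from $0$, we have $|\mu|\le C\|\eta\|_2$. Thus (14) gives $\Lambda\le C(\lambda_0+\epsilon\Lambda)$, which proves the first claim. For the second, apply (14) to $(\mu-\mu^*,\Delta\lambda)$ and use (13). ∎

**Lemma 4.3.** There is $\alpha>0$ with the following property. Let $\|v\|_\infty,\theta\le\delta$ and $|\Psi(u)|\le\theta$. Let $m_i\ge0$ be continuous functions with $\|m_i-y_i(u)\|_\infty\le\theta$, and put $D=\sum\int m_i\,d\mu_i^*$. Then

$$Q(v)+D\ge\alpha\|v\|_2^2-C\theta^2.$$

**Proof.** Let

$$\Pi(v)=|\Psi'(u^*)v|+\sum_i\Big(\max_{T_i}z_i(v)_-+\int|z_i(v)|\,d\mu_i^*\Big).$$

There are $\alpha,C>0$ such that $Q(v)+C\,\Pi(v)^2\ge2\alpha\|v\|_2^2$ on $L^2$. Otherwise, there are unit vectors $v_n\rightharpoonup\bar v$ with $\Pi(v_n)\to0$ and $\limsup Q(v_n)\le0$. The map $v\mapsto\xi$ is compact into $C[0,1]$ and $R>0$, so $\Pi(\bar v)=0$ and $Q(\bar v)\le0$. By (A4), $\bar v=0$. But then $Q(v_n)=\int v_n^TRv_n\,dt+o(1)$, a contradiction.

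On $T_i$, we have $z_i(v)=m_i+O(\delta\|v\|_2+\theta)$. Also $0\le D\le C\delta$. Hence

$$\Pi(v)^2\le C(\delta D+\delta^2\|v\|_2^2+\theta^2),$$

and the claim follows for small $\delta$. ∎

**Proof of Theorem 4.1.** For small $\delta$, (10a) places $\operatorname{supp}\mu_i$ in any prescribed neighborhood of $T_i$. The constraints are inactive near $0$. Multiplying $\sigma$ by a fixed cutoff function, and $\epsilon$ by a constant, we may therefore suppose that $\sigma$ vanishes near $0$. By Lemma 4.2,

$$|\mu|+|\lambda|\le C,\qquad\|\Delta\eta\|_2+|\Delta\lambda|\le C(\|v\|_2+\epsilon).\tag{15}$$

*Step 1. Proof of (11).* Take the scalar product of $v$ with

$$\nabla\mathcal L(u,\eta,\lambda)=\nabla\mathcal L(u,\eta^*,\lambda^*)+\Psi'(u)^*\Delta\lambda-Y'(u)^*\Delta\eta.$$

Use (3), (10b), (13), (15), and the bound $|\langle\sigma^{(q)},\Delta\eta\rangle|\le C\epsilon\|\Delta\eta\|_2$. We obtain

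$$Q(v)-\sum_i\int\big(y_i(u)+\sigma_i-y_i^*\big)\,d(\mu_i-\mu_i^*)\le C\big(\delta\|v\|_2^2+\epsilon\|v\|_2+\epsilon^2\big).$$

The function $y_i(u)+\sigma_i$ has a bounded second derivative and is at least $-\|\rho\|$ on $E_i$. Hence $m_i:=y_i(u)+\sigma_i+\|\rho\|+Ch^2$ is nonnegative on $[0,1]$. By complementarity,

$$-\int\big(y_i(u)+\sigma_i-y_i^*\big)\,d(\mu_i-\mu_i^*)=\int(\rho_i+y_i^*)\,d\mu_i+\int(y_i(u)+\sigma_i)\,d\mu_i^*,$$

and the right side is at least $\int m_i\,d\mu_i^*-C(h^2+\|\rho\|)$. Lemma 4.3 now gives

$$\alpha\|v\|_2^2\le C\big(\delta\|v\|_2^2+\epsilon\|v\|_2+\epsilon^2+h^2+\|\rho\|\big).$$

With (15), this proves (11).

*Step 2. Pointwise equations.* Let

$$\theta=h+\epsilon+\|\rho\|^{(q-1)/(2q-1)},\qquad S=\max_i\|\Delta\eta_i\|_\infty.$$

The left side of (11) is $O(\theta)$. By Gronwall's inequality, so are $\|x^u-x^*\|_\infty$ and $\|p-p^*\|_\infty$. Expanding (4), we get, almost everywhere,

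$$Rv-\beta\Delta\eta=O(\delta|v|+\delta S+\theta).$$

Therefore

$$\|v\|_\infty\le C(S+\theta),\qquad Y(u)-Y(u^*)=\Omega\Delta\eta+O(\delta S+\theta).\tag{16}$$

It remains to show that $S\le C\theta$.

*Step 3. Comparison with an integrator.* Fix $i$, and set $b=y_i^*-I\eta_i^*$. By Lemma 2.1 and (3), $b\in W^{q+1,\infty}$ and $b(0)>0$. The control $\eta_i^*$ satisfies the optimality conditions of the convex problem (5) on $[0,1]$, with multiplier $\mu_i^*$. Thus $\eta_i^*=w_{[0,1]}$.

Let $\tilde w=K\tilde\mu=w_{E_i,\rho_i}$. By Corollary 3.1, $\|\tilde w-\eta_i^*\|_\infty\le C\theta$. Put

$$\nu=\mu_i-\tilde\mu,\qquad w=Y_i(u)-Y_i(u^*)+\sigma_i^{(q)}-(\tilde w-\eta_i^*).$$

On $E_i$,

$$Iw=\big(y_i(u)+\sigma_i+\rho_i\big)-\big(b+\rho_i+I\tilde w\big).$$

Both brackets are nonnegative. The first vanishes on $\operatorname{supp}\mu_i$ and the second on $\operatorname{supp}\tilde\mu$. Thus $Iw$ and $\nu$ satisfy the sign condition of Lemma 3.1. Moreover,

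$$K\nu=\Delta\eta_i+O(\theta),\qquad w=(\Omega\Delta\eta)_i+O(\delta S+\theta),\qquad\|w\|_1+\|K\nu\|_1\le C\theta.\tag{17}$$

*Step 4. Absorption.* By (A5) and compactness, there are $\kappa<1$ and $\gamma>0$ with the following property. If $\operatorname{dist}(t,T_i)<2\gamma$ and $|s-t|<\gamma$, then $\Omega_{ii}(t)$ is bounded below by a positive constant and

$$c_q\Big(|\Omega_{ii}(s)-\Omega_{ii}(t)|+\sum_{j\ne i,\ \operatorname{dist}(s,T_j)<2\gamma}|\Omega_{ij}(s)|\Big)\le\kappa\,\Omega_{ii}(t).\tag{18}$$

Fix this $\gamma$, and take $\delta$ so small that each $\operatorname{supp}\mu_j$ lies within $\gamma$ of $T_j$. If $\operatorname{dist}(s,T_j)\ge2\gamma$, then $\Delta\eta_j$ is a polynomial of degree less than $q$ on the $\gamma$-neighborhood of $s$. Hence

$$|\Delta\eta_j(s)|\le C\|\Delta\eta\|_2\le C\theta.\tag{19}$$

Now let $\operatorname{dist}(t,T_i)<2\gamma$, and set $a=w/\Omega_{ii}(t)-K\nu$. By (17)–(19),

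$$c_q|a(s)|\le(\kappa+C\delta)S+C\theta\quad\text{for a.e. }s\text{ with }|s-t|<\gamma.$$

The averages of $|a|$ over intervals of length at least $\gamma$ are at most $\|a\|_1/\gamma\le C\theta$. Lemma 3.1, applied to $w/\Omega_{ii}(t)$, therefore gives

$$|\Delta\eta_i(t)|\le(\kappa+C\delta)S+C\theta.$$

Together with (19), this yields $S\le(\kappa+C\delta)S+C\theta$. For small $\delta$, we obtain $S\le C\theta$, and (12) follows from (16). ∎

A perturbation that is small only in the Lipschitz norm enters Theorem 4.1 as follows. Let $\|\vartheta\|_{1,\infty}\le\omega^2\le1$. Extend $\vartheta$ by constants and mollify it at the scale $\ell=\omega^{1/(q-1)}$. This gives $\vartheta=\sigma+\rho$, with

$$\|\sigma\|_{q,\infty}\le C\omega^2\ell^{1-q}=C\omega,\qquad\|\rho\|_\infty^{(q-1)/(2q-1)}\le(\omega^2\ell)^{(q-1)/(2q-1)}=\omega.\tag{20}$$

Thus $\vartheta$ contributes $O(\|\vartheta\|_{1,\infty}^{1/2})$ to (12), for every $q$.

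## 5. Convergence

We compare the discrete states with the exact trajectory of the same step control.

**Lemma 5.1.** Let $u$ be a step function on the mesh with $\|v\|_\infty\le\delta$, where $v=u-u^*$. Let $x_k$ be its discrete states, and let $h$ be small.

(a) We have $|x_k-x^u(t_k)|\le Ch$. For any fixed smooth function $\chi$, the vector $h_j^{-1}\partial\chi(x_k)/\partial u_j$ differs by $O(h)$, on $(t_j,t_{j+1})$, from the $L^2$ gradient of $u\mapsto\chi(x^u(t_k))$.

(b) There are functions $\vartheta_i$ with $g_i(x_k)=(y_i(u)+\vartheta_i)(t_k)$ and $\|\vartheta\|_{1,\infty}\le Ch$.

(c) If the scheme has order at least two or the mesh is uniform, then $\vartheta=\sigma+\rho$, where

$$\|\sigma\|_{q,\infty}\le Ch,\qquad\|\rho\|_\infty\le Ch(h+\|v\|_2),\qquad\|\rho\|_{1,\infty}\le Ch(h+\|v\|_\infty).$$

**Proof.** Since $u$ is constant on each step, the local error is $O(h_k^2)$. This gives the first claim in (a).

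Let $X(t,s)$ be the transition matrix of $f_x(x^u,u)$. The Jacobian of the $l$th step with respect to $x_l$ is $X(t_{l+1},t_l)+O(hh_l)$. Hence, for $j<k$ and $s\in(t_j,t_{j+1})$,

$$h_j^{-1}\,\partial x_k/\partial u_j=X(t_k,s)f_u(x^u(s),u_j)+O(h).$$

For $j\ge k$, both gradients vanish. This proves (a).

Let $d$ be the piecewise linear interpolant of $x_k-x^u(t_k)$. Expanding the discrete and the exact step to second order, we get $\|d\|_{1,\infty}\le Ch$ and

$$\dot d=f_x(x^u,u)\,d+h_kF(x^u,u)+O(h^2)\quad\text{on }(t_k,t_{k+1}).\tag{21}$$

Then (b) holds with

$$\vartheta_i=B_i^Td,\qquad B_i=\int_0^1\nabla g_i(x^u+sd)\,ds.$$

Under either hypothesis of (c), $h_kF=hF$. Define the principal error term $d^*$ by

$$\dot d^*=f_x(x^*,u^*)\,d^*+hF(x^*,u^*),\qquad d^*(0)=0,$$

and put $\sigma_i=\nabla g_i(x^*)^Td^*$. By Lemma 2.1, $d^*$ and $\sigma$ are $O(h)$ in $W^{q,\infty}$. By (21),

$$\dot d-\dot d^*=f_x(x^*,u^*)(d-d^*)+O\big(h(h+|v|+|x^u-x^*|)\big).$$

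So $d-d^*$ satisfies the two bounds claimed for $\rho$. The difference $B_i-\nabla g_i(x^*)$ is $O(h+\|v\|_2)$ in $L^\infty$ and $O(h+\|v\|_\infty)$ in $W^{1,\infty}$. Since

$$\rho_i=B_i^T(d-d^*)+(B_i-\nabla g_i(x^*))^Td^*,$$

part (c) follows. ∎

**Proof of Theorem 2.1.** We first prove the estimates. Let $u_h$ be a KKT point in the ball, and put $e_p=\|u_h-u^*\|_p$. By Lemma 5.1(a), the last two inequalities in (10b) hold with $\epsilon=Ch$. We take each $E_i$ to be the set of nodes. Then (10a) holds for every splitting $\vartheta=\sigma+\rho$.

In case (i), Lemma 5.1(c) and (11) give

$$e_2\le C\big(h+(h^2+he_2)^{1/2}\big).$$

Hence $e_2\le Ch$. The rest of (i) follows from (11), Gronwall's inequality, and Lemma 5.1(a).

For (ii), split the function $\rho$ of Lemma 5.1(c) once more by (20), with $\omega^2=Ch(h+e_\infty)$. Then (12) gives

$$e_\infty+\|\eta_h-\eta^*\|_\infty\le C\big(h+(h^2+he_\infty)^{1/2}\big),$$

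which implies (ii). For (iii), apply (20) to $\vartheta$ itself, with $\omega^2=Ch$, and use (12).

It remains to prove existence. Consider any sequence of meshes with $h\to0$.

By Lemma 4.1 and density, there is a smooth $\bar v$ such that $\Psi'(u^*)\bar v=0$ and $z_i(\bar v)$ is bounded below by a positive constant on $U_i$. There are also smooth $v_j$ that $\Psi'(u^*)$ maps to the coordinate vectors. Sample $u^*+h^{1/2}\bar v+\sum a_jv_j$ at the nodes. For $|a|\le h^{3/4}$, the discrete states satisfy

$$\psi(x_N)=a+O(h),\qquad g_i(x_k)=y_i^*(t_k)+h^{1/2}z_i(\bar v)(t_k)+O(h^{3/4})>0.$$

By Brouwer's theorem, $\psi(x_N)=0$ for some such $a$. Thus (2) has a feasible point within $O(h^{1/2})$ of $u^*$, with cost $J(u^*)+O(h^{1/2})$.

Let $u_h$ minimize (2) under the additional constraints $|u_k-u^*(t_k)|\le\delta/2$, and let $v=u_h-u^*$. By Lemma 5.1(a), $|\Psi(u_h)|\le Ch$ and $m_i:=y_i(u_h)+Ch\ge0$ on $[0,1]$. Integrating (13) along the segment from $u^*$ to $u_h$ gives

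$$\tfrac12Q(v)+\sum_i\int m_i\,d\mu_i^*\le C\delta\|v\|_2^2+Ch^{1/2}.$$

By Lemma 4.3, $\|v\|_2\to0$.

The Fritz John conditions and Lemma 5.1(a) give multipliers such that

$$\lambda_0\nabla J(u_h)+\Psi'(u_h)^*\lambda-Y'(u_h)^*\eta+n=O(h\Lambda),\qquad\Lambda=\lambda_0+|\mu|+|\lambda|.$$

Here $n$ is a step function. Its $k$th value is a nonnegative multiple of $u_k-u^*(t_k)$ and vanishes unless the $k$th additional constraint is active. If $\Lambda$ were zero, all the multipliers would vanish; hence $\Lambda>0$.

The equation shows that $\|n\|_\infty\le C\Lambda$. Since $n$ is supported where $|v|\ge\delta/4$, we get $\|n\|_2=o(\Lambda)$. Also, $\mu_i$ is supported in $U_i$ for small $\delta$ and $h$. By Lemma 4.2, we may take $\lambda_0=1$. Then $\Lambda\le C$, $\lambda\to\lambda^*$, and $\eta\to\eta^*$ in $L^2$, hence uniformly by (3).

It follows that $H_u(x^*,u_h,p^*,\eta^*)+n\to0$ uniformly. Multiply by $u_k-u^*(t_k)=v+O(h)$. The term with $n$ is nonnegative and $R$ is positive definite, so $\|v\|_\infty\to0$. The additional constraints are therefore inactive for small $h$, and $u_h$ is a local minimizer and a KKT point of (2). ∎

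## 6. Piecewise Linear Constraints

We return to the problem of Ref. 1,

$$\min\tfrac12\|u\|_2^2,\qquad\text{s.t.}\quad\ddot x=u,\qquad g^-(t)\le x(t)\le g^+(t),\tag{22}$$

with $x$ and $\dot x$ prescribed at both ends. Suppose that $g^-<g^+$ are $C^\infty$ and that the end positions lie strictly between them.

Then (A1)–(A5) hold with $q=2$. Indeed, a strictly feasible trajectory exists, so there are multipliers, and $u^*$ is an affine function plus $K(\mu_1^*-\mu_2^*)$. Also $Q(v)=\|v\|_2^2$, the two contact sets are disjoint, and controls supported near $t=1$ give the surjectivity in (A3).

Let $\tilde u$ be the optimal control when $g^\pm$ are replaced by continuous piecewise linear functions $e^\pm$, the constraints being imposed at all times.

**Theorem 6.1.** If $\varepsilon=\max_\pm\|e^\pm-g^\pm\|_\infty$ is small, then

$$\|\tilde u-u^*\|_\infty\le C\varepsilon^{1/3}.$$

In particular, interpolation on an arbitrary mesh gives the error $O(h^{2/3})$. Interpolation on a uniform mesh gives the error $O(h)$.

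**Proof.** By Ref. 1, Theorem 3.2, $\tilde u\to u^*$ in $L^2$ as $\varepsilon\to0$. The multipliers $\mu_1,\mu_2$ of the approximating problem are then supported in fixed disjoint compact subsets of $(0,1)$. Testing $\tilde u''=\mu_1-\mu_2$ with cutoff functions shows that their masses are bounded. Thus the controls $\tilde u$ are uniformly Lipschitz and converge uniformly. Moving the mass of $\mu_i$ by at most $h$ changes $K\mu_i$, and hence $\nabla\mathcal L$, by $O(h)$.

For the first claim, take any small $h>0$. Move $\mu_i$ onto a finite $h$-net of its support, and enlarge this net to a set $E_i$ as in Section 4. Then (10) holds with $\sigma=0$, $\|\rho\|\le\varepsilon$, and $\epsilon=Ch$. Apply (12) and let $h\to0$.

Now let $e^\pm$ interpolate $g^\pm$ on a uniform mesh of step $h$. We treat the lower constraint; the upper one is symmetric. Let $y=\tilde x-g^-$, where $\tilde x$ is the trajectory of $\tilde u$, and let $\vartheta=-(h^2/8)(\ddot g^-)_+$. The maximum $m_k$ of $e^--g^-$ on the $k$th cell equals $-\vartheta+O(h^3)$ throughout the cell.

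We have $y\ge m_k$ somewhere in the cell, and $y\le m_k$ on its intersection with $\operatorname{supp}\mu_1$. If $[t_k,t_{k+1})$ carries mass, move this mass to a point of the closed cell where $y=m_k$. Otherwise, select a point where $y\ge m_k$. These points, together with $0$ and $1$, form a set $E_1$ with gaps at most $2h$.

On $E_1$ we have $y+\vartheta\ge-Ch^3$, and at the points with mass we have $|y+\vartheta|\le Ch^3$. Since $\|\vartheta\|_{1,\infty}\le Ch^2$, the splitting (20) gives (10) with $\epsilon=Ch$ and $\|\rho\|\le Ch^3$. The last claim follows from (12). ∎

## 7. Examples

The rate in Theorem 2.1(ii) cannot be improved, because step functions on uniform meshes do not approximate a nonconstant continuous function to order $o(h)$. The following examples show that the rates $h^{1/2}$ and $h^{2/3}$ are attained.

Consider (22) on $[-1,1]$, with $g^-(t)=t^2/2$, $g^+=2$, and the end data of

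$$x^*(t)=t^2/2+|t|^3/6.$$

This trajectory is optimal, with $u^*=1+|t|$ and a multiplier of mass $2$ at $t=0$.

We use the following observation. Let $a\to0$ and $h=o(a)$. If a continuous piecewise affine function equals $1+|t|+o(a)$ uniformly at the nodes, then it has a break point $\tau=o(a)$. Otherwise, along a subsequence, it would be affine on $[-ca,ca]$ for some fixed $c>0$, which is impossible.

**Example 7.1.** Apply Euler's scheme with step $h/2$ on $[-1,0]$ and step $h$ on $[0,1]$. We claim that $\|u_h-u^*\|_\infty\ge ch^{1/2}$ for some $c>0$ and all small $h$.

Suppose instead that the error is $o(a)$ along a subsequence, where $a=h^{1/2}/4$. The discrete optimality conditions give $u_k=U(t_{k+1})$, where $U(t)$ is an affine function plus $\sum_j\mu_j(t_j-t)_+$. Hence there is an active node $\tau=o(a)$.

Let $x_k$ and $s_k$ be the discrete position and velocity, and let $y\ge0$ be the piecewise linear interpolant of $x_k-t_k^2/2$. Its slope on the $k$th cell is $(s_k-t_k)-h_k/2$. The increments of $s_k-t_k$ are $h_k(u_k-1)$, so this quantity varies over $[-a,a]$ by at most $2a^2+o(h)=h/8+o(h)$.

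Therefore the mean slope of $y$ on $[\tau,a]$ minus its mean slope on $[-a,\tau]$ is at most

$$h/8-h/4+o(h)<0.$$

This contradicts $y\ge0$ and $y(\tau)=0$. Thus a single change of the step size can halve the order of Euler's scheme. By Theorem 2.1(ii), a second-order scheme retains the rate $h$ on the same meshes.

**Example 7.2.** Let $a=h^{2/3}/2$. Interpolate $g^-$ on a mesh of size $h$ that has steps at most $h/2$ in $[-a,a]$ and contains the cells $[-a-h,-a]$ and $[a,a+h]$. Suppose that $\|\tilde u-u^*\|_\infty=o(a)$ along a subsequence.

Since $\tilde u$ is affine between contacts, there is a contact point $\tau\in(-a,a)$. For $y=\tilde x-g^-$, we have

$$y(\tau)\le h^2/32,\qquad y(\pm(a+h/2))\ge h^2/8.$$

Between the last two points, $\ddot y\le a+o(a)$. The error formula for linear interpolation gives

$$3h^2/32\le(1+o(1))\,a^3/2=(1+o(1))\,h^2/16,$$

a contradiction. Thus the exponents $2/3$ and $1/3$ in Theorem 6.1 are sharp.
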